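# Learning Arithmetic Circuits from Equations on Their Hankel Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut the inputs of a polynomial into $k$ consecutive blocks, choose $T$ assignments to each block, and tabulate the $T^k$ resulting values. We prove that if these tables satisfy *any* nonzero polynomial equation of small degree and circuit size, then the polynomial is exactly learnable from membership queries, in polynomial time for every constant $k$. The multiplicity automata criterion of [4, 19] is the case where $k=2$ and the equation is a determinant.

As a consequence, noncommutative circuits of any constant index (Strahler number) are learnable in polynomial time. The time remains subexponential for index up to a constant fraction of the largest possible value. Circuits of non-skew depth $p$ are learnable with exponent $O(p+1)$. Finally, an algebraic natural proof of a slightly superlinear lower bound for one problem in degree four would make *all* noncommutative circuits of polynomial degree learnable in polynomial time. All of our algorithms work in the worst case.

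## 1 Introduction

Suppose that we can evaluate an unknown polynomial $f$ at points of our choice. Which structural properties of $f$ allow us to find a small circuit for it? A basic answer comes from multiplicity automata. Cut the variables into a prefix and a suffix, and form the Hankel matrix with entries $f(u\circ v)$. Beimel *et al.* [4] learn $f$ in polynomial time whenever every such matrix has low rank. Klivans and Shpilka [19] bounded this rank using partial derivatives, and so turned several lower bound arguments into learning algorithms.

Low rank says that the values of $f$ satisfy one particular equation, the vanishing of a determinant. The algorithms depend heavily on the linearity behind this equation, since they maintain a basis of the row space. We show that linearity is unnecessary, and that the input may be cut in any constant number of places. Some efficiently computable equation among the values is enough.

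### 1.1 Noncommutative Circuits

Our main application is to circuits in which multiplication does not commute. Noncommutative formulae and algebraic branching programs are learnable in polynomial time [19]; see also [12]. Circuits are exponentially stronger. Nisan [21] showed that the sum of all palindromes of a given length has exponential Hankel rank, although it has a small *skew* circuit, in which every product gate has a variable or a constant as one input. Limaye, Malod and Srinivasan [20] showed that the square of this polynomial requires exponential size skew circuits.

Two parameters lead from skew circuits to general ones. The *non-skew depth* [20] is the largest number of non-skew product gates on a path. The *index* is the largest Strahler number of a parse tree, a classical measure for context-free grammars (see [9]). Skew circuits have index at most 1, and index 2 already permits unbounded non-skew depth. In degree $d$, every circuit has index at most $\log_2 d$.

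We know of no published polynomial time learner for either hierarchy. Tree automata methods for learning weighted grammars, such as [11], use queries that specify a parse tree. Our queries return only a sum over all parse trees. Recent worst-case results in the commutative setting concern other models, including depth-3 circuits of small top fan-in [22], sums of high powers [23], and read-once determinants [1].

### 1.2 Our Results

We call the table described in the abstract a *Hankel tensor* of order $k$. Theorem 9 turns any equation for these tensors into a learning algorithm. Let $s$ be the circuit size, $d$ the degree, and $n$ the number of noncommuting variables. We obtain:

- An algorithm for noncommutative circuits of index $p\ge1$ that runs in time $(nds)^{2^{O(p)}}$. This is polynomial for constant $p$, and is $\exp(O(d^{0.9}\log(nds)))$ for $p\le\frac1{20}\log_2d$.
- An algorithm for circuits of non-skew depth $p$ that runs in time $(nds)^{O(p+1)}$.
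- A polynomial time algorithm for general noncommutative circuits, *provided* that one of two fixed-polynomial lower bounds in constant degree has an algebraic natural proof.
- A polynomial time algorithm, in characteristic zero, for every polynomial whose Hankel tensors of some constant size have algebraically dependent entries. Here the learner finds the equation itself. This covers commutative depth-4 circuits of constant top fan-in whose factors have constant support.

The algorithms are randomized and use no equivalence queries. They are improper: the hypothesis is an ordinary commutative circuit. The constants in the exponents are large, and we have not tried to reduce them.

### 1.3 Our Techniques

An equation lets us solve for one entry of a Hankel tensor in terms of the others. Place the input $x$ at that entry and use random sample points for the other assignments. This expresses $f(x)$ through values at points where some blocks of $x$ have been overwritten by samples. Repeating the step naively produces exponentially many spliced points.

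The main observation is that the same equation can also *remove* splices. If a point consists of at least $2k$ pieces, we put at least two pieces in each block. Every other entry of the tensor then has fewer pieces. By combining the two uses of the equation we never need a point with more than $3k$ pieces. There are only polynomially many such points, and our hypothesis is a dynamic program over them. We solve the individual equations using the hybrid argument of Kabanets and Impagliazzo [17] and Newton iteration as in [8].

To find an equation for noncommutative circuits, we let the steps of a walk assign blocks to rows or columns. A gate has low rank unless the walk has nearly the same height at the two ends of the gate's interval. This use of imbalance follows [20]; see also [10]. For bounded index we construct a walk that has no approximate mirror symmetry at any of $p$ scales.

### 1.4 The Relationship to Lower Bounds

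Klivans and Shpilka [19] stressed that learning algorithms tend to accompany lower bounds. In the Boolean setting Carmosino *et al.* [6] made this a theorem for classes strong enough to compute Nisan–Wigderson designs. In the algebraic setting, Kayal and Saha [18] and Garg, Kayal and Saha [14] derive proper learners from lower bounds, under non-degeneracy assumptions on the target.

An efficiently computable equation for a class is an *algebraic natural proof* [13, 15]. Our theorem converts such a proof for Hankel tensors into a worst-case learner. For example, the lower bound of [20] for non-skew depth $p\ge1$ is $n^{\Omega(d/p)}$. Up to the constant in the exponent, this is the range of sizes in which our learner is faster than listing all $n^d$ coefficients.

### 1.5 Organization

Section 2 contains definitions, and Section 3 proves the main theorem. Section 4 treats equations that are not given in advance. Sections 5 and 6 treat restricted and general noncommutative circuits.

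## 2 Preliminaries

We work over a field $\mathbb F$ and count field operations and queries. Random field elements are uniform in a sufficiently large set $\Omega$, whose size is polynomial in the stated running time. If $\mathbb F$ is too small, we work and make queries in an extension. We write $(i,j]=\{i+1,\dots,j\}$ and $[d]=(0,d]$.

### 2.1 The Learning Model

The target is a polynomial $f(X_1,\dots,X_d)$, where each $X_i$ is a set of $n$ variables and $f$ has degree at most $r\ge1$ in each set. We call $i$ a *position*, and put
$$q=\binom{n+r}{r},\qquad D=dr .$$
An ordinary polynomial has $n=1$ and $q=r+1$. A set-multilinear polynomial has $r=1$ and $q=n+1$.

A *point* is a tuple $a=(a_1,\dots,a_d)$ with $a_i\in\mathbb F^n$. A membership query returns $f(a)$. We say that $f$ is *learnable* in a given time if a randomized algorithm, given the size parameters and membership queries, outputs within that time a division-free circuit that computes $f$ with probability at least $2/3$.

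**Fact 1** (see [24, 5])**.**

1. *A nonzero polynomial of degree $\Delta$ vanishes at a random point with probability at most $\Delta/|\Omega|$.*
2. *Given a circuit of size $S$, one can construct in time $\mathrm{poly}(S,D)$ a circuit for the sum of its homogeneous components of degree at most $D$.*
3. *A division-free circuit for the $N\times N$ determinant can be constructed in time $\mathrm{poly}(N)$.*

### 2.2 Hankel Tensors

**Definition 2.** *A $k$-partition $\mathcal I$ divides $[d]$ into nonempty consecutive intervals $I_1,\dots,I_k$, called blocks. For points $\mathbf a=(a^1,\dots,a^T)$, the Hankel tensor $H_{\mathcal I}(\mathbf a)$ of order $k$ and side $T$ has entries*
$$H_{\mathcal I}(\mathbf a)_t=f\big(a^{t_1}|_{I_1}\circ\cdots\circ a^{t_k}|_{I_k}\big),\qquad t\in[T]^k .$$
*An equation for $f$ at $\mathcal I$ is a nonzero polynomial $E$ in variables $(y_t)_{t\in[T]^k}$ such that $E(H_{\mathcal I}(\mathbf a))$ is the zero polynomial in $\mathbf a$. In positive characteristic we require the degree of $E$ in each variable to be less than $\mathrm{char}(\mathbb F)$.*

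**Example 3.** If every Hankel matrix of $f$ has rank at most $w$, then the determinant is an equation with $k=2$ and $T=w+1$. It is multilinear, so it is allowed in every characteristic.

### 2.3 Parse Trees

A noncommutative circuit has inputs labeled by constants or by variables $x_1,\dots,x_n$. Its sum and product gates have fan-in two, and the inputs of a product gate are ordered. We identify the degree $d$ part $\sum_w c_wx_{w_1}\cdots x_{w_d}$ of its output with the set-multilinear polynomial
$$f(X_1,\dots,X_d)=\sum_{w\in[n]^d}c_w\,x_{1,w_1}\cdots x_{d,w_d}.$$
Learning the circuit means learning this polynomial, as in [19]. Each degree can be treated separately.

One evaluation of the circuit on matrices answers a membership query. Index rows and columns by $0,\dots,d$. Substitute for $x_c$ the matrix with entries $a_{i,c}$ in locations $(i-1,i)$ and zeros elsewhere. Entry $(0,d)$ of the output is then $f(a)$.

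A *parse tree* is obtained by unfolding the circuit from a gate, keeping one input of each sum gate and both inputs of each product gate. The gate computes the sum, over its parse trees, of the ordered product of the leaves. In a parse tree with $d$ variable leaves, number these leaves from left to right. The variable leaves below any node then form an interval, its *span*. The distinct nonempty spans form a binary tree with root $[d]$ and singleton leaves. We call this tree the *shape*.

**Definition 4.** *A single leaf has index $0$. A binary tree has index at most $p$ if it has a root-to-leaf path such that all subtrees hanging off the path have index at most $p-1$. A circuit has index at most $p$ (in degree $d$) if this holds for the shape of every parse tree of its output with $d$ variable leaves.*

Following the larger child shows that every shape has index at most $\log_2d$.

**Definition 5.** *A product gate is skew if one of its inputs is an input gate. The non-skew depth of a circuit is the largest number of non-skew product gates on a directed path.*

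**Example 6.** Let $P_0=1$ and $P_j=\sum_c x_cP_{j-1}x_c$. These palindrome polynomials have skew circuits of polynomial size. Any branching program whose edges are labeled by polynomials $P_j$ gives a circuit of index at most 2.

We use the following form of a standard decomposition (compare [16, 20]).

**Lemma 7.** *Let $f$ come from a circuit of size $s$. Suppose that every shape of the circuit contains a member of a family $\mathcal J$ of intervals. Then $f$ is a sum of at most $sd^2$ products $g\cdot h$, where for some $J\in\mathcal J$ the factor $g$ depends only on positions in $J$ and $h$ depends only on positions outside $J$.*

*Proof.* In each parse tree with $d$ variable leaves, mark the first node in preorder whose span lies in $\mathcal J$. Group the trees by the gate $v$ and the span $J$ of the marked node. There are at most $sd^2$ groups.

Replace the subtree at the marked node by any parse tree of $v$ with $|J|$ variable leaves. This changes neither the span of that node nor the span of any earlier node, so the same node is marked. Hence each group is the Cartesian product of a set of subtrees and a set of contexts, and its sum factors as required. □

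## 3 Learnability via Equations

We first make one entry of the tensor a simple root of an equation. Fix a linear order on $[T]^k$. Let $E$ be an equation at $\mathcal I$, let $\tau\in[T]^k$ and $\mu\ge0$, and let $c=(c_t)$ be a vector. Define $R_{\tau,\mu,c}(y)$ by substituting $c_t$ for $y_t$ in $\partial^\mu E/\partial y_\tau^\mu$, for all $t>\tau$. Put
$$G_{\tau,\mu}(\mathbf a,c)=R_{\tau,\mu,c}\big(H_{\mathcal I}(\mathbf a)\big),$$
viewed as a polynomial in $\mathbf a$ and $c$.

**Lemma 8.** *There are $\tau$ and $\mu<\deg E$ such that $G_{\tau,\mu}\equiv0$ and $G_{\tau,\mu+1}\not\equiv0$.*

*Proof.* Let $\tau$ be the first index with $G_{\tau,0}\equiv0$. It exists because the last index has this property. In $E$, substitute tensor entries for the variables before $y_\tau$, and the indeterminates $c_t$ for those after it. This gives a univariate polynomial $P(y_\tau)$ over $\mathbb F[\mathbf a,c]$.

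The polynomial $P$ is nonzero. Indeed, $P(c_\tau)$ equals $G_{\tau',0}$ for the predecessor $\tau'$ of $\tau$, or equals $E(c)$ if $\tau$ is first. Also, $P$ vanishes at $H_{\mathcal I}(\mathbf a)_\tau$. The characteristic is zero or exceeds $\deg P$, so by Taylor's formula some derivative of $P$ does not vanish there. Let $\mu+1$ be the least order of such a derivative. □

We now come to the main theorem.

**Theorem 9.** *Suppose that for every $k$-partition $\mathcal I$ we are given a circuit of size at most $S$ computing an equation for $f$ at $\mathcal I$, of side $T$ and degree at most $S$. Then $f$ is learnable in time*
$$\mathrm{poly}(S)\cdot(dqT)^{O(k)} .$$

*Proof.* If $d<k$ we interpolate $f$ directly, so assume that $k\le d$.

There are at most $d^k$ partitions. For each of them we find a pair $(\tau,\mu)$ as in Lemma 8. To do so, note that interpolation in $y_\tau$ gives a circuit of size $\mathrm{poly}(S)$ for $R_{\tau,\mu,c}$. We can therefore evaluate $G_{\tau,\mu}$ using $T^k$ queries. Its degree is at most $SD$, so one random evaluation tests whether it vanishes identically, with error at most $SD/|\Omega|$.

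**Construction of the patterns.** Let $M=T+3k$, and choose independent random points $a^0,\dots,a^M$. A *pattern* is a map $\pi:[d]\to\{0,\dots,M\}$. Position $i$ is *live* if $\pi(i)=0$. A *run* is a maximal interval on which $\pi$ is constant. Define
$$f_\pi(X)=f(z^\pi),\qquad z^\pi_i=\begin{cases}a^0_i+X_i&\text{if }\pi(i)=0,\\ a_i^{\pi(i)}&\text{otherwise.}\end{cases}$$
The constant term $f_\pi(0)$ is the answer to one query. The all-zero pattern gives $f(a^0+X)$.

Let $\mathcal P$ be the set of patterns with at most $3k$ runs. A pattern is specified by the start and label of each run, so
$$|\mathcal P|\le(d(M+1))^{3k}=(dT)^{O(k)}.$$
Say that $\pi'$ is *simpler* than $\pi$ if it has fewer live positions, or has equally many live positions and fewer runs. To *overwrite* a block is to give all of its positions a single nonzero label.

**Claim 10.** *Let $\pi\in\mathcal P$ have at least $k$ live positions. There is a $k$-partition such that overwriting any nonempty set of its blocks, possibly with different labels, gives a simpler pattern in $\mathcal P$.*

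*Proof.* Suppose first that $\pi$ has at least $2k$ runs. Let every block be a union of at least two consecutive runs. Overwriting then decreases the number of runs and creates no live position.

Otherwise $\pi$ has at most $2k-1$ runs. Choose the blocks so that each contains a live position. Overwriting then decreases the number of live positions. A new boundary between runs can occur only at one of the $k-1$ boundaries between blocks. Hence the result has at most $3k-2$ runs. □

**Construction of the recurrence.** Fix $\pi$ as in Claim 10. Let $\mathcal I$ be the partition that the claim provides, and let $(\tau,\mu)$ be the pair found for $\mathcal I$. Choose distinct nonzero labels $\ell_1,\dots,\ell_T$ that $\pi$ does not use. For $t\in[T]^k$, obtain $\pi_t$ from $\pi$ by overwriting $I_b$ with $\ell_{t_b}$ whenever $t_b\ne\tau_b$. Then $\pi_\tau=\pi$, and every other $\pi_t$ is a simpler member of $\mathcal P$.

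The array $(f_{\pi_t})_t$ is a Hankel tensor at $\mathcal I$, for $T$ points with coordinates in $\mathbb F[X]$. On block $I_b$, the $u$-th of these points agrees with $z^\pi$ if $u=\tau_b$, and with $a^{\ell_u}$ otherwise. Choose a random vector $c$ and let $R=R_{\tau,\mu,c}$. Since $G_{\tau,\mu}\equiv0$,
$$R\big((f_{\pi_t})_t\big)=0. \tag{1}$$

Now set $X=0$. At each position the $T$ points use $T$ distinct labels, so all of their coordinates are independent and uniform. Therefore
$$\lambda_\pi=\frac{\partial R}{\partial y_\tau}\big((f_{\pi_t}(0))_t\big)$$
is the value of $G_{\tau,\mu+1}$ at a random point. We compute it from queries, and it is zero with probability at most $SD/|\Omega|$.

By a union bound, with probability at least $2/3$ all the earlier identity tests are correct and every $\lambda_\pi$ is nonzero. Assume that this happens.

**Construction of the hypothesis.** Let $\mathfrak m$ be the ideal generated by the variables. We build one circuit that has, for every $\pi\in\mathcal P$, a gate
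$$C_\pi\equiv f_\pi\pmod{\mathfrak m^{D+1}}.$$
We treat simpler patterns first. If $\pi$ has fewer than $k$ live positions, then $f_\pi$ lies in the span of at most $q^{k-1}$ known monomials, and we interpolate it.

Otherwise we use (1). Let $P(y)$ be $R$ with $y$ in place of $y_\tau$ and $f_{\pi_t}$ in place of every other $y_t$. Define $\widetilde P(y)$ in the same way, using the existing gates $C_{\pi_t}$. Put
$$g_0=f_\pi(0),\qquad g_{e+1}=g_e-\lambda_\pi^{-1}\widetilde P(g_e).$$

We claim that $g_e\equiv f_\pi\pmod{\mathfrak m^{e+1}}$ for $e\le D$. This is clear for $e=0$. Suppose that $e<D$ and $g_e=f_\pi+u$ with $u\in\mathfrak m^{e+1}$. We have $P(f_\pi)=0$ and $P'(f_\pi)\equiv\lambda_\pi\pmod{\mathfrak m}$. Hence
$$\widetilde P(g_e)\equiv P(f_\pi+u)\equiv P'(f_\pi)\,u\equiv\lambda_\pi u\pmod{\mathfrak m^{e+2}},$$
which proves the claim. We take $C_\pi=g_D$, at a cost of $D\cdot\mathrm{poly}(S)$ new gates.

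Finally, apply Fact 1 to the gate of the all-zero pattern, keeping the components of degree at most $D$. The result computes $f(a^0+X)$ exactly. Shifting the inputs by $-a^0$ gives a circuit for $f$. □

By Example 3, this includes a randomized version of the criterion used in [19].

## 4 Learning without a Given Equation

When the tensor has constant size, the learner can search for the equation. We need the following version of Perron's bound.

**Fact 11** (see [3])**.** *If $N$ polynomials of degree at most $D$ are algebraically dependent, then they satisfy a nonzero polynomial relation of degree at most $D^N$.*

**Theorem 12.** *Let $\mathrm{char}(\mathbb F)=0$, and fix $k$ and $T$. Suppose that for every $k$-partition $\mathcal I$ the entries of $H_{\mathcal I}(\mathbf a)$ are algebraically dependent as polynomials in $\mathbf a$. Then $f$ is learnable in time polynomial in $d$ and $q$.*

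*Proof.* Let $N=T^k$ and fix $\mathcal I$. By Fact 11 there is an equation in the space of $N$-variate polynomials of degree at most $D^N$. This space has dimension $L\le(D^N+1)^N=\mathrm{poly}(D)$.

Each Hankel tensor at random points imposes one linear condition on this space, and every equation satisfies it. If the current solution space contains a nonzero polynomial that is not an equation, then the next condition lowers the dimension with probability at least $1-D^{N+1}/|\Omega|$. After $L$ conditions, with high probability every nonzero solution is an equation. Do this for each $\mathcal I$ and apply Theorem 9. □

Call a polynomial *$w$-local* if it is a sum, or a product, of polynomials that each depend on at most $w$ variables.

**Corollary 13.** *Fix $c$ and $w$, and let $\mathrm{char}(\mathbb F)=0$. Let $f=Q(h_1,\dots,h_c)$, where $Q$ is an arbitrary polynomial and each $h_i$ is $w$-local. Then $f$ is learnable in time polynomial in its degree and number of variables.*

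*Proof.* Use one variable per position, and take $k=w+1$ and $T=ck+1$. Every summand or factor of $h_i$ misses some block. Grouping them by the first missed block writes $h_i$ as a sum or product of $k$ polynomials, each of which ignores one block.

Each of these gives at most $T^{k-1}$ distinct polynomials in $\mathbf a$ as $t$ ranges over $[T]^k$. Thus the $T^k$ tensor entries lie in an algebra with at most $ckT^{k-1}<T^k$ generators. They are therefore algebraically dependent, and Theorem 12 applies. □

## 5 Learning Classes of Noncommutative Circuits

In this section $\mathbb F$ is arbitrary. Our equations are determinants whose rows and columns are chosen by a walk.

**Definition 14.** *A walk of length $k$ is a map $\eta:\{0,\dots,k\}\to\mathbb Z$, not identically zero, with $\eta(0)=\eta(k)=0$ and with steps $\sigma_b=\eta(b)-\eta(b-1)\in\{-1,0,1\}$.*

*Given a $k$-partition, let $\beta(i)$ be the number of blocks contained in $[i]$. The width of an interval $(i,j]$ is $\beta(j)-\beta(i)$. The interval is steep if $|\eta(\beta(j))-\eta(\beta(i))|\ge3$.*

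Width is additive. The root of a shape has width $k$, and its leaves have width at most 1.

**Lemma 15.** *Let $f$ come from a circuit of size $s$, and let $\eta$ be a given walk of length $k$. Suppose that for every $k$-partition, every shape of the circuit has a steep node. Then $f$ is learnable in time $(nds)^{O(k)}$.*

*Proof.* Let $T=sd^2+1$. Suppose that $\eta$ has $m$ up steps, and hence $m$ down steps. Call block $b$ *signed* if $\sigma_b\ne0$. Fix $t_b=1$ for the unsigned blocks. Arrange the remaining entries of a Hankel tensor as a $T^m\times T^m$ matrix, with the up steps indexing rows and the down steps indexing columns. We show that this matrix is singular.

Apply Lemma 7 to the steep intervals, and consider a product $gh$ with interval $J=(i,j]$. Call blocks $\beta(i)+1$ and $\beta(j)+1$ *exceptional*; the second is absent if $j=d$. Blocks $\beta(i)+2,\dots,\beta(j)$ lie inside $J$, and all other non-exceptional blocks lie outside $J$.

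Let $\Delta=\eta(\beta(j))-\eta(\beta(i))$. The steps of the inside blocks sum to within 1 of $\Delta$. The steps of the outside blocks sum to within 1 of $-\Delta$. Since $J$ is steep, both sums have absolute value at least 2.

Let $e\le2$, $u$ and $v$ count the signed blocks that are exceptional, inside and outside, so that $e+u+v=2m$. Once the exceptional indices are fixed, the corresponding submatrix for $gh$ is a Kronecker product of a matrix for $g$ and a matrix for $h$. The smaller dimensions of these two matrices are at most $T^{(u-2)/2}$ and $T^{(v-2)/2}$. Summing over the exceptional indices, the matrix for $gh$ has rank at most
$$T^e\cdot T^{(u+v)/2-2}=T^{m+e/2-2}\le T^{m-1}.$$

There are fewer than $T$ products, so the matrix for $f$ has rank less than $T^m$. This holds for points over every extension field. Hence the determinant is a multilinear equation at every $k$-partition. Its degree and circuit size are $T^{O(k)}$, and Theorem 9 applies. □

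### 5.1 Circuits of Bounded Index

Let $\varphi:\mathbb R\to[0,3]$ be the function of period 8 that linearly interpolates
$$\varphi(0)=0,\quad\varphi(2)=2,\quad\varphi(3)=1,\quad\varphi(5)=3,\quad\varphi(8)=0 .$$
It is 1-Lipschitz. Its ascent from 0 to 3 contains a dip, while its descent is monotone. This prevents two points moving in opposite directions from staying at the same height for long.

**Lemma 16.** *Let $u_0,\dots,u_L$ and $v_0,\dots,v_L$ be real sequences, one nondecreasing and the other nonincreasing, with steps of size at most $0.1$. Suppose that $|\varphi(u_t)-\varphi(v_t)|\le0.1$ for all $t$. Then $|u_L-u_0|<16$ and $|v_L-v_0|<16$.*

*Proof.* Suppose not. After exchanging the sequences and reversing time if necessary, $u$ is nondecreasing and $u_L-u_0\ge16$. By periodicity we may assume that $[0,8]\subseteq[u_0,u_L]$. For $x\in\{0.5,2,3,4.5\}$, let $t(x)$ be the first time at which $u_t\ge x$. Then $u_{t(x)}\in[x,x+0.1]$.

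Between times $t(0.5)$ and $t(4.5)$ we have $\varphi(u_t)\in[0.5,2.6]$, and so $\varphi(v_t)\in[0.4,2.7]$. Thus $v_t$ keeps distance at least $0.3$ from the points where $\varphi$ is 0 or 3, and cannot cross one. Up to a shift by a multiple of 8, it stays in $(0,5)$ or stays in $(5,8)$.

In the first case, $\varphi(v_{t(0.5)})\le0.7$ gives $v_{t(0.5)}\le0.7$. Similarly, $\varphi(v_{t(4.5)})\ge2.4$ gives $v_{t(4.5)}\ge4.4$. This is impossible because $v$ is nonincreasing.

In the second case, $\varphi(v_t)$ is nondecreasing over these times. But $\varphi(v_{t(2)})\ge1.8$ and $\varphi(v_{t(3)})\le1.2$, which is again a contradiction. □

We now superpose $p$ scales of $\varphi$. Let $A=500$ and $k=40A^{2p}$, and define
$$\Phi(x)=\sum_{m=1}^pA^m\varphi(x/A^{2m}),\qquad\eta(b)=\lfloor\Phi(b)\rfloor .$$
We have $\Phi(0)=\Phi(k)=0$, and $\Phi$ has Lipschitz constant at most $\sum_mA^{-m}<1$. Hence $\eta$ is a walk of length $k$.

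**Lemma 17.** *For this walk and any $k$-partition, every shape of index at most $p$ has a steep node.*

*Proof.* We prove by induction on $l\le p$ that a subtree of index at most $l$ with no steep node has width less than $40A^{2l}$. The lemma follows because the root has width $40A^{2p}$. For $l=0$ the subtree is a leaf, and the claim holds.

Let $l\ge1$, and suppose that the subtree has width at least $40A^{2l}$. Take the path given by Definition 4. By induction, every subtree hanging off it has width less than $40A^{2l-2}$. Hence the lowest node on the path with width at least $40A^{2l}$ has width less than $41A^{2l}$.

List the nodes from this one down to the leaf as $(i_t,j_t]$, and put
$$u_t=\beta(i_t)/A^{2l},\qquad v_t=\beta(j_t)/A^{2l}.$$
These sequences move toward each other, with steps at most $40/A^2<0.1$. Their distance starts at 40 or more and ends at 1 or less. So one of them travels a distance of at least 16.

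No node is steep, so $|\Phi(\beta(j_t))-\Phi(\beta(i_t))|<3$. A term of $\Phi$ with $m<l$ contributes at most $3A^m$ to this difference, since $0\le\varphi\le3$. A term with $m>l$ contributes at most $41A^{2l-m}$, by the Lipschitz bound. Therefore
$$A^l|\varphi(u_t)-\varphi(v_t)|\le3+\sum_{m=1}^{l-1}3A^m+\sum_{m>l}41A^{2l-m}\le\frac{44A^l}{A-1}<0.1A^l .$$
This contradicts Lemma 16. □

Lemmas 15 and 17 together give our main application.

**Theorem 18.** *Let $f$ be the degree $d$ part of the output of a noncommutative circuit in $n$ variables, of size $s$ and index at most $p$, where $p\ge1$. Then $f$ is learnable in time $(nds)^{O(2^{18p})}$.*

### 5.2 Circuits of Bounded Non-Skew Depth

Here a much shorter walk suffices. It is a sawtooth, in the spirit of the partitions used in [20]. Let $m=p+2$. The walk repeats $m$ times the sequence of 13 up steps followed by 5 down steps, and then takes $8m$ down steps. Its length is $k=26m$. For $u\in[m]$, the $u$-th tooth satisfies
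$$\eta(18u-5)=8u+5,\qquad\eta(18u)=8u .$$

**Lemma 19.** *For this walk and any $k$-partition, every shape of a circuit of non-skew depth at most $p$ has a steep node.*

*Proof.* Suppose that no node is steep. Choose $c$ with $\beta(c)=18m$, and list the nodes from the root to the leaf $(c,c+1]$ as $(i_t,j_t]$.

The points $\beta(j_t)$ move left along the final descent, so their heights never decrease. The height at $\beta(i_t)$ is within 2 of the height at $\beta(j_t)$. Consequently
$$\eta(\beta(i_{t'}))\ge\eta(\beta(i_t))-4\qquad\text{whenever }t'\ge t .$$

The sequence $\beta(i_t)$ increases from 0 to $18m$. By this inequality it cannot visit both $18u-5$ and $18u$. So for each $u\in[m]$, some step jumps strictly over one of these two values. The left child $(i_t,i_{t+1}]$ that leaves the path at this step has width at least 2, and so is not a leaf.

One step cannot serve two teeth $u<u'$. If it did, its left end would have height at most $8u+5$ and its right end would have height at least $8u'\ge8u+8$. The left child would then be steep.

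We have therefore found $m$ distinct nodes on the path whose left children are not leaves and whose right children are on the path. For all but possibly the last, the right child is not a leaf either. These nodes come from $m-1=p+1$ non-skew product gates on one directed path of the circuit, a contradiction. □

Applying Lemma 15 once more gives the following.

**Theorem 20.** *Let $f$ be the degree $d$ part of the output of a noncommutative circuit in $n$ variables, of size $s$ and non-skew depth at most $p$. Then $f$ is learnable in time $(nds)^{O(p+1)}$.*

### 5.3 Discussion

Every circuit has index at most $\log_2d$. After homogenization and propagation of constants, it also has non-skew depth less than $d$. Thus an exponent of $2^{o(p)}$ in Theorem 18, or of $o(p)$ in Theorem 20, would learn general circuits of size $\mathrm{poly}(n)$ and degree $d\le n$ in time $n^{o(d)}$. In this sense, improving the form of either bound requires progress on unrestricted noncommutative circuits.

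Our results do not settle the question of [19] about homogeneous depth-3 circuits of large degree. We know no small equation for their Hankel tensors of constant order.

## 6 Learning General Noncommutative Circuits

Hrubeš, Wigderson and Yehudayoff [16] and Carmosino *et al.* [7] showed that certain weak lower bounds in constant degree imply exponential lower bounds for noncommutative circuits. We show that natural proofs of such bounds would give a polynomial time learner. In this section $\mathrm{char}(\mathbb F)=0$.

**Definition 21.** *Fix $k$. Sets $\mathcal V_N\subseteq\mathbb F^{[N]^k}$ have efficient equations if, for all large $N$, one can construct in time $\mathrm{poly}(N)$ a circuit for a nonzero polynomial of degree $\mathrm{poly}(N)$ that vanishes on $\mathcal V_N$.*

Let $\mathcal C_k(N,S)$ be the set of coefficient tensors of homogeneous degree $k$ polynomials in $N$ noncommuting variables that have circuits of size at most $S$. Let $\mathcal B(N,\rho)$ be the set of tensors on $[N]^4$ of the form
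$$\sum_{l=1}^{\rho}P_l(y_1,y_2)Q_l(y_3,y_4)+\sum_{l=1}^{\rho}P'_l(y_2,y_3)Q'_l(y_4,y_1).$$
These decompositions underlie the sum-of-squares approach of [16]. For $\rho<N/2$ there is an efficient equation, since fixing $y_2$ and $y_4$ leaves a singular matrix.

The next lemma adapts the rounding of intervals in [16] and the matrix substitution of [2].

**Lemma 22.** *Let $H$ be a Hankel tensor of order $k$ and side $T$ for a noncommutative circuit of size $s$ in degree $d$.*

1. *If $k=4m$ and the indices are grouped into four consecutive groups of $m$, then $H\in\mathcal B(T^m,\,sd^2T^{m+2})$.*
2. *For every $k$, we have $H\in\mathcal C_k(T,\,O(sd^3T^3))$.*

*Proof.* (1) In any shape, descend to the wider child until the width is at most $2m$. This finds a node of width between $m$ and $2m$. Apply Lemma 7 to the intervals of such widths, and consider a product $gh$ with interval $(i,j]$ of width $w$.

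Write $\beta(i)=cm+\alpha$ with $0\le\alpha<m$, and number the blocks cyclically modulo $4m$. We compare the set of blocks $(\beta(i),\beta(j)]$ with the two halves $(cm,cm+2m]$ and $(cm+m,cm+3m]$.

If $\alpha+w\le2m$, its symmetric difference with the first half has size $2m-w\le m$. Otherwise the two symmetric differences have sizes $2\alpha+w-2m$ and $4m-2\alpha-w$, which sum to $2m$. In either case one of the halves differs from it in at most $m$ blocks.

Fix the indices of those blocks and of the two exceptional blocks from the proof of Lemma 15. Then $g$ depends only on indices in that half, and $h$ only on indices in its complement. The indicator of the fixed values also factors across the two halves. Hence $gh$ contributes at most $T^{m+2}$ products of one of the two permitted types.

(2) Let $a^1,\dots,a^T$ be the points defining $H$, and let $z_1,\dots,z_T$ be noncommuting variables. For each position $i$ and each $c\in[n]$, define a $T\times T$ matrix $M_{i,c}$. If $i$ is last in its block, the $(t,t')$ entry is $a^t_{i,c}z_t$. Otherwise $M_{i,c}$ is diagonal, with $t$-th entry $a^t_{i,c}$.

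Substitute for $x_c$ the $(d+1)\times(d+1)$ block matrix that has $M_{i,c}$ in location $(i-1,i)$ for each $i$, and zeros elsewhere. In block $(0,d)$ of the output, the entries of the first column sum to
$$\sum_{t\in[T]^k}H_t\,z_{t_1}\cdots z_{t_k}.$$
Simulating each gate on these matrices takes $O(d^3T^3)$ gates. □

**Theorem 23.** *Suppose that for some $\varepsilon>0$ at least one of the following holds:*

1. *the sets $\mathcal B(N,N^{1+\varepsilon})$ have efficient equations;*
2. *for some constant $k$, the sets $\mathcal C_k(N,N^{3+\varepsilon})$ have efficient equations.*

*Then the degree $d$ part of every noncommutative circuit of size $s$ in $n$ variables is learnable in time $\mathrm{poly}(n,d,s)$.*

*Proof.* In the first case take $m=\lceil3/\varepsilon\rceil$, $k=4m$, and a sufficiently large $T=O(sd^2)$ with $T\ge sd^2$. For $N=T^m$ we have $sd^2T^{m+2}\le T^{m+3}\le N^{1+\varepsilon}$. In the second case take $N=T$ to be a sufficiently large constant multiple of $(sd^3)^{1/\varepsilon}$.

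By Lemma 22, the assumed polynomial vanishes on every Hankel tensor of order $k$ and side $T$. Since $\mathbb F$ is infinite, it is an equation at every $k$-partition. The order $k$ is constant, so Theorem 9 gives a polynomial time learner. □

We do not know whether either hypothesis holds. Read in the other direction, Theorem 23 is a barrier: if noncommutative circuits are hard to learn even in the worst case, then neither of these lower bounds has an algebraic natural proof in the sense of Definition 21.
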